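# Score Matching in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of Xu, Scealy, Wood and Zou for score matching with independent data keeps the number $p$ of parameters fixed. We extend it, for continuous exponential-family regression, to $p$ proportional to the sample size $n$. A closed-form leverage correction makes the score matching estimator exactly unbiased and supplies an exactly unbiased variance estimator. Contrasts of the corrected estimator satisfy a central limit theorem with an explicit total variation bound. Neither sparsity, nor the normalizing constant, nor knowledge of the covariate distribution is needed. The same construction gives confidence intervals with exact coverage at every sample size, also for dependent data such as the von Mises–Fisher auto model.

## 1. Introduction

Score matching [2, 3] fits a density known only up to a multiplicative constant. It is especially convenient for exponential families, where the estimator solves a linear system [4]. Regression models of this kind often have many parameters, for instance one for each stratum or each control variable, and one would like valid inference on individual contrasts.

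Xu, Scealy, Wood and Zou [1, Theorem 3 and Corollary 1] establish asymptotic normality and a Wald test for independent, non-identically distributed observations with $p$ fixed. When $p$ is proportional to $n$, their estimator can be inconsistent even for a contrast that is estimable at rate $n^{-1/2}$ (Example 2.1).

This article gives (i) a correction of that estimator which is exactly unbiased in continuous exponential families. We prove (ii) asymptotic normality and validity of the Wald test under a condition that allows $p/n$ to have a positive limit. We also obtain (iii) exact finite-sample intervals, which need no independence.

Concerning (i), the underlying integration by parts is classical. It is the weight built from the inverse Malliavin matrix [15], the temperature formula of Rugh [16], and the local mean force of free-energy computation [17]. Hudson [18] is an early statistical use of such identities. We use it as a correction to score matching, and our contribution is the resulting distribution theory.

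Concerning (ii), previous high-dimensional work on score matching includes inference under sparsity [5] and finite-sample estimation bounds [6]. Without sparsity, uncorrected estimators typically need $p^2/n\to0$ [7], and the jackknife relaxes this to $p^{3/2}/n\to0$ up to logarithms [8]. Chang and Kuchibhotla [9] reach $p\log^2n=o(n)$ for projection parameters with IID data, and these have the same algebraic form as the score matching target. Bonhomme, Jochmans and Weidner [10] remove bias to any fixed order using the likelihood. All these corrections need $p/n\to0$.

Results for $p$ proportional to $n$ are available for linear regression [11], for Gaussian designs [12, 13], and for strata with a tractable conditional likelihood [14]. We know of none for unnormalized models with general designs. Our proof combines Stein's method with a Poincaré inequality, following Chatterjee [19] and Nourdin and Peccati [20]. The closest statistical use of this technique is by Bellec and Zhang [13], who integrate by parts in Gaussian covariates. We integrate in the responses, so the design can be fixed.

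Concerning (iii), [1, Theorem 5] gives an asymptotic test of independence in the von Mises–Fisher auto model. Studentized limit theorems for dependent fields with $p$ fixed appear in [21, 22]. Our test is exact for every null value of the interaction parameter. It conditions on a curve through the data, as Gaussian selective inference conditions on a line [23]. Decomposition along flow lines is used for Monte Carlo in [24], and exact Monte Carlo tests without normalizing constants go back to [25].

Theorem 3 of [1] also covers ordinal responses and non-exponential families. Ours does not, and Example 3.1 shows that no result of this strength can cover either class in general.

Section 2 defines the estimator and Section 3 states the limit theory. Section 4 treats exact inference and Section 5 concludes. The proofs are collected in Section 6.

## 2. Corrected Score Matching for Continuous Data

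### 2.1. The Estimator

Let $M$ be a $d$-dimensional Riemannian manifold without boundary, such as $\mathbb R^d$ or a sphere. The data $y=(y_1,\dots,y_n)\in M^n$ have density
$$
p(y\mid\theta)\propto\exp\{\theta^\top S(y)+b(y)\},\qquad\theta\in\mathbb R^p,\tag{1}
$$
where $S$ and $b$ are smooth and the true parameter is $\theta_0$. All derivatives are with respect to $y$. For a vector field $V$ we write $Vf=\langle V,\nabla f\rangle$.

Put $W_{kl}=\langle\nabla S_k,\nabla S_l\rangle$ and $\Omega=\{y:\det W>0\}$. On $\Omega$ the score matching estimator is
$$
\hat\theta=-W^{-1}\{\Delta S+\langle\nabla S,\nabla b\rangle\}.
$$
Define the corrected estimator by
$$
\tilde\theta_k=\hat\theta_k-\sum_{l=1}^p\big\langle\nabla(W^{-1})_{kl},\nabla S_l\big\rangle .\tag{2}
$$
For a contrast $u\in\mathbb R^p\setminus\{0\}$, set
$$
V_u=\sum_l(W^{-1}u)_l\nabla S_l,\qquad T_u=u^\top\tilde\theta,\qquad\Gamma_u=V_uT_u .
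$$
The statistic $\Gamma_u$ is our estimator of $\operatorname{Var}(T_u)$. It is quadratic in $u$, so $\Gamma_u=u^\top\hat\Sigma u$ for a symmetric matrix $\hat\Sigma$. None of these quantities involves $\theta_0$ or the normalizing constant.

The definitions give $V_uS=u$ and $T_u=-\operatorname{div}V_u-V_ub$. Writing $\delta(Y)=-\operatorname{div}Y-Y\log p(\cdot\mid\theta_0)$ for a vector field $Y$, we therefore have
$$
T_u-u^\top\theta_0=\delta(V_u).\tag{3}
$$

### 2.2. Regression Models

Suppose the $y_i$ are independent with densities
$$
p_i(y_i\mid\theta)\propto\exp\{(X_i\theta)^\top s_i(y_i)+b_i(y_i)\}.\tag{4}
$$
Here $s_i:M\to\mathbb R^q$, and the $X_i$ are fixed $q\times p$ matrices with $Q=\sum_iX_i^\top X_i$ invertible. Examples are von Mises–Fisher regression and, in natural parameters, the truncated Gaussian regression of [1]. The integers $d$ and $q$ are fixed, while $p$, the design and $\theta_0$ may vary with $n$.

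Let $B_i$ be the $q\times q$ Gram matrix of the gradients of the components of $s_i$. Then $W=\sum_iX_i^\top B_iX_i$. With $G_{ii}=X_iW^{-1}X_i^\top$, formula (2) becomes
$$
\tilde\theta=\hat\theta+W^{-1}\sum_iX_i^\top F_i[G_{ii}],\qquad
F_i[G]_k=\sum_{l,l'}\langle\nabla(B_i)_{kl},\nabla s_{il'}\rangle\,G_{ll'} .\tag{5}
$$
For $d=q=1$ and $X_i=x_i^\top$ this reads
$$
\tilde\theta=-W^{-1}\sum_ix_i\{(1-2H_{ii})s_i''+s_i'b_i'\},\qquad H_{ii}=(s_i')^2x_i^\top W^{-1}x_i .
$$
The only change from $\hat\theta$ is the leverage factor $1-2H_{ii}$.

**Example 2.1.** Take $p$ strata of fixed size $J\ge5$, with $N(0,1/\theta_g)$ observations in stratum $g$ and $\theta_g\in[1,2]$. If $R_g$ is the sum of squares in stratum $g$, then $\hat\theta_g=J/R_g$ and $\tilde\theta_g=(J-2)/R_g$. The average of the $\hat\theta_g$ overestimates $p^{-1}\sum_g\theta_g$ by the factor $J/(J-2)$, however large $p$ is. The average of the $\tilde\theta_g$ is unbiased with variance $O(1/n)$.

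## 3. Theoretical Results for the Corrected Estimator

### 3.1. Conditions

This section concerns model (4). Write $|u|_*=(u^\top Q^{-1}u)^{1/2}$, let $h=\max_i\|X_iQ^{-1}X_i^\top\|$ be the largest leverage, and let $\|\cdot\|_k$ be the $L^k$ norm. Let $\kappa=\kappa(y)$ be the largest of the following numbers, over all $i$:
$$
1,\quad\|Q^{1/2}W^{-1}Q^{1/2}\|,\quad\max_{1\le j\le4}\|\nabla^js_i(y_i)\|,\quad\max_{1\le j\le3}\|\nabla^j\log p_i(y_i\mid\theta_0)\|,\quad\|\mathrm{Ric}(y_i)\| .
$$
Here $\mathrm{Ric}$ is the Ricci tensor, and $\kappa=\infty$ outside $\Omega$. The largest weight that $u$ gives to one observation is
$$
\mu(u)=\max_i|X_iW^{-1}u|\,/\,|u|_* .
$$

**(C1)** $M$ is complete and connected. For some $L\ge1$ and all $i$, $\operatorname{Cov}\{s_i(y_i)\}\preceq LI$ and $\operatorname{Var}f(y_i)\le L\,\mathrm E|\nabla f(y_i)|^2$ for all bounded Lipschitz $f$.

**(C2)** $\mathrm E\kappa^{12m}<\infty$ for some even integer $m\ge8$.

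**(C3)** $\varepsilon_n(u):=L^{3/2}\,m\,n^{2/m}\,\|\kappa\|_{12m}^{21}\,\|\mu(u)\|_4\to0$.

Both $L$ and $m$ may depend on $n$. Condition (C3) is of Lindeberg type: no single observation may dominate the contrast. It does not ask that $p/n$ or $h$ vanish, or that the predictors $X_i\theta_0$ be consistently estimable. The exponents have not been optimized.

### 3.2. Asymptotic Normality

**Theorem 1.** *Assume (C1) and (C2), let $u\ne0$, and put $\sigma^2=\operatorname{Var}(T_u)$. The following hold for all $n$ and $p$, with $C$ depending only on $d$ and $q$.*

*(a) $\mathrm E\tilde\theta=\theta_0$ and $\mathrm E\hat\Sigma=\operatorname{Cov}(\tilde\theta)$.*

*(b) $L^{-1}|u|_*^2\le\sigma^2\le C\,\mathrm E(\kappa^{10})\,|u|_*^2$.*

*(c) With $d_{\rm TV}$ denoting total variation distance,*
$$
d_{\rm TV}\Big(\frac{u^\top(\tilde\theta-\theta_0)}{\sigma},\,N(0,1)\Big)+\mathrm E\Big|\frac{\Gamma_u}{\sigma^2}-1\Big|\le C\varepsilon_n(u).
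$$
*In particular, under (C3), $u^\top(\tilde\theta-\theta_0)/\sqrt{\Gamma_u}\xrightarrow{d}N(0,1)$.*

*(d) $|u^\top(\tilde\theta-\hat\theta)|\le C\kappa^5(hp)^{1/2}|u|_*$.*

Suppose that $L$ is bounded, $\kappa=O_P(1)$ and $hp\to0$, which for balanced designs means $p^2/n\to0$. By (b) and (d) the correction is then negligible. So in the fixed-$p$ setting of [1] it does not change the limiting distribution.

### 3.3. Hypothesis Testing

Let $U$ be an $\ell\times p$ matrix of full row rank, with $\ell$ fixed, and consider $H_0:U\theta=\tau$.

**Corollary 1.** *Assume (C1) and (C2), and assume that (C3) holds uniformly over nonzero $u$ in the row space of $U$. Under $H_0$,*
$$
(U\tilde\theta-\tau)^\top(U\hat\Sigma U^\top)^{-1}(U\tilde\theta-\tau)\xrightarrow{d}\chi^2_\ell .
$$

### 3.4. Designs with $p$ Proportional to $n$

We now verify the conditions. Let $M$ be compact and connected, and let $s_i=s$ and $b_i=b_1$ be fixed functions. Suppose that, for some $\alpha,C_0>0$,
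$$
\operatorname{vol}\{y\in M:|\nabla(\omega^\top s)(y)|^2\le t\}\le C_0t^\alpha\qquad(t>0,\ |\omega|=1).\tag{6}
$$
For the von Mises–Fisher family, $|\nabla(\omega^\top y)|^2=1-(\omega^\top y)^2$, and (6) holds with $\alpha=d/2$.

**Theorem 2.** *In this setting the following hold.*

*(a) Fixed designs. Let $q=1$, $\max_i|X_i\theta_0|\le C_0$ and $h\le h_0:=\alpha/2000$. Then (C1) and (C2) hold with $m=32$, and (C3) holds whenever $\|\mu(u)\|_4\le n^{-1/10}$. For large $n$ this inequality is satisfied by:*

- *all but a vanishing fraction of the directions $Q^{-1/2}u$, for any such design with $p\ge\sqrt n$;*
- *the average of the stratum parameters, in a one-way layout with a fixed stratum size;*
- *the slope of a bounded regressor in a model with stratum intercepts, if its within-stratum sum of squares is of order $n$.*

*(b) Random designs. Let $X_i=I_q\otimes x_i^\top$ and $|\theta_0|\le C_0$, with the $x_i$ independent. Suppose that for each unit vector $v$, the variable $v^\top x_i$ has density at most $C_0$ and satisfies $\mathrm E\exp\{(v^\top x_i)^2/C_0\}\le2$. There is $c_0>0$ such that the following holds when $p\le c_0n$. For every $\gamma>0$ and every nonrandom sequence of contrasts, (C1) and (C2) hold conditionally on the design for large $n$ and a suitable fixed $m$, with*
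$$
\varepsilon_n(u)=O_P(n^{-1/2+\gamma}).
$$
*If $q=1$ and the $x_i$ are standard Gaussian, every $c_0<1$ is allowed.*

The last range is the largest possible, since for $q=1$ the parameter is not identified when $p>n$.

The next example uses the standard moment-matching argument (see [29]) to explain why we confine attention to continuous exponential families.

**Example 3.1.** Let $p(y\mid\eta)=(1-\pi)f_0(y)+\pi f_1(y)$ with $\eta=\operatorname{logit}\pi$ and $\pi\in[1/2,3/4]$. This includes binary responses, and also continuous families analytic in $(y,\eta)$. Consider a one-way layout with any fixed stratum size $J$.

The functions $1,\pi,\dots,\pi^J,\operatorname{logit}\pi$ are linearly independent. Hence some finitely supported signed measure annihilates the powers but not the logit. Its normalized positive and negative parts are two priors with the same first $J$ moments and different means of $\eta$.

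Draw the stratum parameters independently from either prior. The likelihood of a stratum is a polynomial of degree at most $J$ in $\pi$, so the data have the same law in both cases. Yet the average of the stratum parameters has two different limits. It therefore has no uniformly consistent estimator, in contrast with Theorem 2(a).

## 4. Exact Inference for Dependent Data

Return to the general model (1), and assume only that $\mathrm P(\Omega)=1$. Fix $u\neq0$ and put $\tau_0=u^\top\theta_0$. Let $\phi_ty$, for $t\in I(y)=(t_-,t_+)$, be the maximal integral curve of $V_u$ in $\Omega$ starting at $y$. Define
$$
w_\tau(y,t)=\exp\Big\{\int_0^t\big(\tau-T_u(\phi_{t'}y)\big)\,dt'\Big\},\qquad
\Pi_\tau(y)=\frac{\int_{t_-}^0w_\tau(y,t)\,dt}{\int_{t_-}^{t_+}w_\tau(y,t)\,dt}.
$$
Set $\Pi_\tau=1$ if the integral over $t<0$ diverges, and $\Pi_\tau=0$ if the integral over $t>0$ diverges. Almost surely there is no $\tau$ for which both diverge. Computing $\Pi_\tau$ takes one ordinary differential equation and one-dimensional quadrature.

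**Theorem 3.** *(a) For every $n$, $p$ and $\theta_0$, the variable $\Pi_{\tau_0}(y)$ is uniform on $(0,1)$. For $0<\alpha_0<1$, the set $\{\tau:\alpha_0/2\le\Pi_\tau\le1-\alpha_0/2\}$ is an interval with coverage exactly $1-\alpha_0$.*

*(b) In model (4), assume (C1)–(C3), and assume that $\sup_{i,y}|s_i(y)|$ and $\mathrm E\kappa^{10}$ are bounded in $n$. Then the endpoints of this interval are $T_u\pm\Phi^{-1}(1-\alpha_0/2)\,\sigma+o_P(\sigma)$.*

**Example 4.1.** The von Mises–Fisher auto model of [1] has unit vectors $y_i$ with joint density proportional to
$$
\exp\Big\{\beta^\top\sum_iy_i+\xi\sum_i\sum_{k\in N(i)}y_i^\top y_k\Big\}.
$$
Suppose the undirected neighbourhood graph is neither empty nor complete. Then some site $i$ has a neighbour $j$ and a non-neighbour $k\ne i$. Put $y_i=e_2$ and all other observations equal to $e_1$.

The gradient of the exponent at site $l$ is the projection of $\beta+2\xi\sum_{l'\in N(l)}y_{l'}$ onto $y_l^\perp$. If it vanishes at $k$, then $\beta$ is parallel to $e_1$. If it also vanishes at $j$, then $\xi=0$, and if it vanishes at $i$ too, then $\beta=0$. So $W$ is invertible at this configuration.

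Since $\det W$ is real analytic on a connected manifold, $\mathrm P(\Omega)=1$. Theorem 3(a) thus gives exact intervals for $\xi$, with $\beta$ unknown, at any strength of dependence.

## 5. Conclusion

For continuous exponential families, a leverage correction carries score-matching-based inference from fixed $p$ to $p$ proportional to $n$. The price is the Poincaré and moment conditions (C1) and (C2), which the fixed-$p$ theory does not need. The exact intervals of Section 4 need neither these conditions nor independence. We have not determined their length for dependent data, and we do not claim that $\tilde\theta$ is efficient.

## 6. Technical Details

Under a linear reparametrization, with $u$ transformed accordingly, $V_u,T_u,\Gamma_u,\kappa,\mu$ and $h$ are unchanged. Unless stated otherwise we therefore take $Q=I_p$ and $|u|=1$ in model (4). We drop the subscript $u$ and write $\tau_0=u^\top\theta_0$.

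### 6.1. Auxiliary Results and Their Proofs

Put $D=\max_i|X_i(\tilde\theta-\theta_0)|$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms.

**Proposition 1.** *At every point of $\Omega$,*
$$
|V|\le\kappa^{1/2},\qquad\|\nabla V\|_F\le C\kappa^5,\qquad|T-\tau_0|+D\le C\sqrt n\,\kappa^5,
$$
$$
|\Gamma|\le C\kappa^9(1+D),\qquad|\nabla\Gamma|\le C\kappa^{12}\mu\,(1+D).
$$

*Proof.* Stack the $X_i$ into an $nq\times p$ matrix $X$, so that $X^\top X=I$. Let $B=\operatorname{diag}(B_i)$, $G=XW^{-1}X^\top$ and $a=GXu$. Then $\|G\|\le\kappa$ and $|a|\le\kappa$, and the blocks $a_i=X_iW^{-1}u$ satisfy $|a_i|\le\mu$. Define
$$
f_i=-\Delta s_i-\langle\nabla s_i,\nabla\log p_i(\cdot\mid\theta_0)\rangle,\qquad\psi_i=f_i+F_i[G_{ii}],\qquad r=G\psi .
$$
By (5), $\tilde\theta-\theta_0=W^{-1}X^\top\psi$. Hence $T-\tau_0=a^\top\psi$ and $D=\max_i|r_i|$. Since $|\psi_i|\le C\kappa^4$, the third bound follows. The first follows from $|V|^2=u^\top W^{-1}u$.

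Take a unit-speed geodesic in $M^n$. Its components have speeds $z_i$ with $\sum_iz_i^2=1$. Primes denote derivatives along it. For $j=0,1,2$, the $j$th derivatives of $B_i$ and $f_i$ are bounded by $C\kappa^2z_i^j$, and those of $F_i$ by $C\kappa^3z_i^j$. Consequently
$$
\|B'\|_F+\|B''\|_{\rm tr}\le C\kappa^2,\qquad|B'r|\le C\kappa^2D,\qquad|B'a|\le C\kappa^2\Big(\sum_i|a_i|^2z_i^2\Big)^{1/2}\le C\kappa^2\mu .
$$

We have $G'=-GB'G$ and $G''=2GB'GB'G-GB''G$. So $\|G'\|_F\le C\kappa^4$ and $\|G''\|_{\rm tr}\le C\kappa^7$. The diagonal blocks satisfy $\sum_i\|G'_{ii}\|^2\le\|G'\|_F^2$ and $\sum_i\|G''_{ii}\|\le\|G''\|_{\rm tr}$. The product rule and the Cauchy–Schwarz inequality now give
$$
|\psi'|\le C\kappa^7,\qquad\sum_i|\psi_i''|\le C\kappa^{10}.
$$

Also $a'=-GB'a$, so $|a'|\le C\kappa^3\mu$. Differentiating $a^\top\psi$ and using $G\psi=r$ yields
$$
T'=-a^\top B'r+a^\top\psi',\qquad
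T''=2a^\top B'GB'r-a^\top B''r+2(a')^\top\psi'+a^\top\psi'' .
$$
The two terms of $T'$ are bounded by $C\kappa^3D$ and $C\kappa^8$. The four terms of $T''$ are bounded by $C\kappa^5\mu D$, $C\kappa^2\mu D$, $C\kappa^{10}\mu$ and $C\kappa^{10}\mu$. As the geodesic was arbitrary,
$$
|\nabla T|\le C\kappa^8(1+D),\qquad\|\nabla^2T\|\le C\kappa^{10}\mu(1+D).
$$

The $i$th component of $V$ is $\sum_ka_{ik}\nabla s_{ik}$. So the covariant derivative of $V$ along the geodesic has norm at most $C\kappa^4(\sum_i|a_i|^2z_i^2)^{1/2}$, and $\|\nabla V\|\le C\kappa^4\mu$. Summing squares over an orthonormal basis adapted to the product gives $\|\nabla V\|_F\le C\kappa^4|a|\le C\kappa^5$.

The last two bounds follow from $|\Gamma|\le|V||\nabla T|$ and $|\nabla\Gamma|\le\|\nabla^2T\||V|+\|\nabla V\||\nabla T|$. ∎

The next result shows that the set where $W$ is singular contributes no boundary terms.

**Proposition 2.** *Assume (C1) and (C2). If $Y$ is a $C^1$ vector field on $\Omega$ with $\kappa^3|Y|$ and $\delta(Y)$ integrable, then $\mathrm E\,\delta(Y)=0$. If $f$ is $C^1$ on $\Omega$ with $\kappa^3f$ and $|\nabla f|$ in $L^2$, then $\operatorname{Var}f\le L\,\mathrm E|\nabla f|^2$.*

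*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Fix $o\in M^n$, and for $R\ge1$ set
$$
\chi_R=\chi(\|W^{-1}\|/R)\,\chi(\operatorname{dist}(y,o)/R).
$$
By completeness, $\chi_R$ is Lipschitz with compact support in $\Omega$. The gradient of $\|W^{-1}\|$ is at most $C\kappa^2\|W^{-1}\|^2$, so $|\nabla\chi_R|\le C\kappa^3$. Pointwise on $\Omega$, $\chi_R\to1$ and $\nabla\chi_R\to0$.

The divergence theorem gives $\mathrm E\{\chi_R\delta(Y)\}=\mathrm E(Y\chi_R)$. The Poincaré inequality passes to product measures with the same constant [26, Section 4.3], so it applies to $f\chi_R$. Letting $R\to\infty$ and using dominated convergence proves both claims. ∎

### 6.2. Proofs of Main Results

**Proof of Theorem 1.** Since $\delta(fV)=f\delta(V)-Vf$, Proposition 2 and (3) give
$$
\mathrm E\{(T-\tau_0)f\}=\mathrm E(Vf).\tag{7}
$$
We use (7) for $f=(T-\tau_0)^j$ with $0\le j<m$, for $f=u^\top S\in L^2$, and for bounded $C^1$ functions of $T$ with bounded derivative. The integrability required here and below follows from (C2), because Proposition 1 and $\mu\le\kappa$ give
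$$
|T-\tau_0|\le C\sqrt n\,\kappa^5,\qquad|\Gamma|\le C\sqrt n\,\kappa^{14},\qquad|\nabla\Gamma|\le C\sqrt n\,\kappa^{18}.
$$

*Part (a).* Taking $f=1$ gives $\mathrm ET=\tau_0$. Taking $f=T-\tau_0$ gives $\sigma^2=\mathrm E\Gamma$. Both hold for every $u$.

*Part (b).* Taking $f=u^\top S$ gives $\operatorname{Cov}(T,u^\top S)=1$. By (C1), $\operatorname{Var}(u^\top S)\le L\sum_i|X_iu|^2=L$. Hence $\sigma^2\ge1/L$.

For the upper bound, use the Ricci identity
$$
\operatorname{div}(\nabla_VV)=V\operatorname{div}V+\operatorname{tr}(\nabla V\circ\nabla V)+\mathrm{Ric}(V,V).
$$
Together with (3) it gives
$$
\Gamma=\delta(\nabla_VV)+\operatorname{tr}(\nabla V\circ\nabla V)+(\mathrm{Ric}-\nabla^2\log p)(V,V).
$$
The last two terms are bounded by $C\kappa^{10}$, by Proposition 1. The first is therefore integrable, and it has mean zero by Proposition 2. So $\sigma^2\le C\,\mathrm E\kappa^{10}$.

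*Part (c).* We first bound $D$. Taking $f=(T-\tau_0)^{m-1}$ in (7) gives
$$
\mathrm E(T-\tau_0)^m=(m-1)\,\mathrm E\{(T-\tau_0)^{m-2}\Gamma\}.
$$
By Hölder's inequality and Proposition 1,
$$
\|T-\tau_0\|_m^2\le m\|\Gamma\|_{m/2}\le Cm\,\|\kappa\|_{9m}^9\,\|1+D\|_m .
$$
This holds for every unit contrast. Each of the $nq$ rows of $X$ has norm at most one, so
$$
\|D\|_m^2\le Cm\,n^{2/m}\|\kappa\|_{9m}^9\|1+D\|_m .
$$
As $\|D\|_m$ is finite, it follows that $\|1+D\|_m\le Cm\,n^{2/m}\|\kappa\|_{9m}^9$.

Now use $\mathrm E\Gamma=\sigma^2\ge1/L$, Propositions 1 and 2, and Hölder's inequality. Since $m\ge8$,
$$
\mathrm E\Big|\frac\Gamma{\sigma^2}-1\Big|\le L^{3/2}\big\||\nabla\Gamma|\big\|_2
\le CL^{3/2}\|\kappa^{12}\|_8\,\|1+D\|_8\,\|\mu\|_4\le C\varepsilon_n(u).
$$

Let $Z=(T-\tau_0)/\sigma$ and let $Z_0$ be standard normal. For continuous $g:\mathbb R\to[0,1]$, Stein's equation $f'(x)-xf(x)=g(x)-\mathrm Eg(Z_0)$ has a bounded $C^1$ solution with $|f'|\le2$ [20, Section 3.3]. By (7), $\mathrm E\{Zf(Z)\}=\mathrm E\{f'(Z)\Gamma/\sigma^2\}$. Hence
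$$
|\mathrm Eg(Z)-\mathrm Eg(Z_0)|\le2\,\mathrm E|\Gamma/\sigma^2-1| .
$$
The supremum over $g$ is the total variation distance. Slutsky's lemma gives the studentized limit.

*Part (d).* By (5), $u^\top(\tilde\theta-\hat\theta)=\sum_ia_i^\top F_i[G_{ii}]$, and $\|G_{ii}\|\le\kappa\|X_i\|^2$. The sum is at most $C\kappa^5(\sum_i\|X_i\|^4)^{1/2}\le C\kappa^5(hp)^{1/2}$ in absolute value. ∎

**Proof of Corollary 1.** Let $\Sigma=\operatorname{Cov}(\tilde\theta)$, which is positive definite by Theorem 1(b). The statistic is unchanged when $U$ and $\tau$ are multiplied by an invertible matrix, so we may assume $U\Sigma U^\top=I_\ell$.

Apply Theorem 1(c) to $u=U^\top v$ for each fixed $v\ne0$. The Cramér–Wold device gives $U(\tilde\theta-\theta_0)\xrightarrow{d}N(0,I_\ell)$. Polarization gives $U\hat\Sigma U^\top\to I_\ell$ in probability, and the result follows. ∎

**Proof of Theorem 2.** Constants may now depend on the fixed quantities in the statement. Put $\eta_i=X_i\theta_0$. The density of $y_i$ lies between $C^{-1}e^{-C|\eta_i|}$ and $Ce^{C|\eta_i|}$. The volume measure of $M$ satisfies a Poincaré inequality. By the bounded perturbation principle [26, Section 4.2], (C1) holds with $L=C\exp(C\max_i|\eta_i|)$. Moreover,
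$$
\kappa\le C\big(1+\max_i|\eta_i|\big)+\|Q^{1/2}W^{-1}Q^{1/2}\|.\tag{8}
$$

*Part (a).* Write $X_i=x_i^\top$ and $c_i=|\nabla s(y_i)|^2$, so that $W=\sum_ic_ix_ix_i^\top$. By (6), $\mathrm Ee^{-c_i/t}\le Ct^\alpha$. Since $|x_i|^2\le h_0$, monotonicity of power means gives, for $x_i\ne0$,
$$
\log\mathrm E\exp(-c_ix_ix_i^\top/t)=\frac{\log\mathrm Ee^{-c_i|x_i|^2/t}}{|x_i|^2}\,x_ix_i^\top\preceq\frac{\log\{C(t/h_0)^\alpha\}}{h_0}\,x_ix_i^\top .
$$
For independent symmetric random matrices $Z_i$ one has $\mathrm E\operatorname{tr}\exp(\sum_iZ_i)\le\operatorname{tr}\exp(\sum_i\log\mathrm Ee^{Z_i})$ [27, Lemma 3.4]. As $\sum_ix_ix_i^\top=I$,
$$
\mathrm P\{\lambda_{\min}(W)\le t\}\le e\,\mathrm E\operatorname{tr}e^{-W/t}\le Cp\,t^{2000}.
$$
Thus $\|\kappa\|_{1000}\le Cn^{1/1000}$. With $m=32$ we obtain $\varepsilon_n(u)\le Cn^{1/16+21/1000}\|\mu\|_4$. This tends to zero if $\|\mu\|_4\le n^{-1/10}$.

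It remains to check the three listed cases. If $u$ is uniform on the unit sphere, the average of $\mathrm E\mu^4$ over $u$ is at most
$$
3p^{-2}\sum_i\mathrm E|W^{-1}x_i|^4\le3p^{-1}\mathrm E\kappa^4\le Cn^{-0.496}.
$$
Markov's inequality gives the first case.

In the one-way layout, $W$ is diagonal, $x_i=e_g/\sqrt J$ for an observation in stratum $g$, and $u=p^{-1/2}(1,\dots,1)^\top$. Hence $\mu\le\kappa/\sqrt n$.

For the slope of a regressor $z_i$, work in the original coordinates. The partitioned regression formula gives $x_i^\top W^{-1}u=(z_i-\bar z_g)\,u^\top W^{-1}u$, where $\bar z_g$ is the $c_i$-weighted stratum mean. Also $|u|_*^{-2}$ is the within-stratum sum of squares. So $\mu\le C\kappa|u|_*\le C\kappa/\sqrt n$.

*Part (b).* We keep the original coordinates, and take probabilities jointly over covariates and responses. The sub-Gaussian assumption and a union bound over a $1/2$-net give
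$$
\mathrm P(\|Q\|>Rn)\le e^{-cRn}\qquad(R\ge C).\tag{9}
$$
Also $W\preceq CQ$ and $\mathrm Ee^{C|\eta_i|}\le C'$. We claim that, for large $n$ and small $t$,
$$
\mathrm P\{\lambda_{\min}(W)\le tn\}\le(Ct)^{cn}.\tag{10}
$$

For a unit vector $v$, write $v^\top Wv=\sum_i\zeta_i$ with the independent terms $\zeta_i=v^\top X_i^\top B_iX_iv$. The density bound and (6) give
$$
\mathrm P(\zeta_i\le t)\le\mathrm P(|X_iv|^2\le\sqrt t)+\mathrm P(\zeta_i\le\sqrt t\,|X_iv|^2)\le Ct^\beta,\qquad\beta=\min(1/4,\alpha/2).
$$
Hence $\mathrm Ee^{-\zeta_i/t}\le Ct^\beta$, and $\mathrm P(v^\top Wv\le4tn)\le(Ct^\beta)^n$.

Fix a $t$-net of the unit sphere with at most $(3/t)^p$ points. If $\lambda_{\min}(W)\le tn$ and $\|W\|\le n/t$, some point of the net has $v^\top Wv\le4tn$. By (9), the probability in (10) is therefore at most $(3/t)^p(Ct^\beta)^n+e^{-cn/t}$. This proves (10) with $c_0=\beta/2$.

Next let $q=1$, let the rows be Gaussian, and let $2\le p\le c_0n$ with any $c_0<1$. For an $N\times p$ standard Gaussian matrix with $N\ge p$, the probability that the least singular value is at most $x$ is bounded by $\{e\sqrt N\,x/(N-p+1)\}^{N-p+1}$ [28, Proposition A.3].

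Put $j=\lfloor(1-c_0)n/2\rfloor$. Except with probability $2^n(Ct^{1/4})^{n-j-p+1}$, every set of $n-j$ rows has a Gram matrix with least eigenvalue above $\sqrt t\,n$. Except with probability $2^n(Ct^{\alpha/2})^j$, fewer than $j$ of the numbers $|\nabla s(y_i)|^2$ are below $\sqrt t$. When both events occur, $\lambda_{\min}(W)>tn$. So (10) holds in this case too.

Both arguments also apply to $W_{-i}=W-X_i^\top B_iX_i$. Thus $\|Q\|/n$, $n\|W^{-1}\|$ and $n\|W_{-i}^{-1}\|$ have bounded moments of every fixed order for large $n$. The resolvent identity gives
$$
X_iW^{-1}u=(I-G_{ii}B_i)\,X_iW_{-i}^{-1}u .
$$
Here $\|G_{ii}\|\le\|Q\|\|W^{-1}\|$, and $X_i$ is sub-Gaussian and independent of $W_{-i}$. So $n|X_iW^{-1}u|/|u|$ has bounded moments of every fixed order, uniformly in $i$.

Since $|u|_*\ge|u|/\|Q\|^{1/2}$, it follows that $\|\mu\|_4=O(n^{-1/2+\gamma'})$ for every $\gamma'>0$. By (8), each fixed $L^k$ norm of $\kappa$ is $O(n^{\gamma'})$. Also $\max_i|\eta_i|=O_P(\sqrt{\log n})$, so $L=O_P(n^{\gamma'})$. Markov's inequality transfers the moment bounds to conditional norms given the design. Taking $m$ large and $\gamma'$ small completes the proof. ∎

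**Proof of Theorem 3.** *Part (a).* Write $w=w_{\tau_0}$ and $\lambda(y)=u^\top S(y)/|u|^2$. Since $VS=u$, we have $\lambda(\phi_ty)=\lambda(y)+t$.

By Liouville's formula and (3), $w(y,t)$ equals $p(\phi_ty\mid\theta_0)/p(y\mid\theta_0)$ times the Jacobian of $\phi_t$. A change of variables gives, for $f\ge0$ and each $t$,
$$
\mathrm E\{f(\phi_ty)\,w(y,t)\,1_{t\in I(y)}\}=\mathrm E\{f(y)\,1_{-t\in I(y)}\}.\tag{11}
$$
Integrating over $t$, we obtain for $F\ge0$
$$
\mathrm E\int_{I(y)}F(\phi_ty,-t)\,w(y,t)\,dt=\mathrm E\int_{I(y)}F(y,t)\,dt.\tag{12}
$$

Let $N(y)=\int_{I(y)}w(y,t)\,dt$. Take $F(y,t)=g(\lambda(y)+t)$, where $g$ is a positive probability density on $\mathbb R$. Then (12) gives $\mathrm E\{g(\lambda(y))N(y)\}\le1$, so $N<\infty$ almost surely.

Given $y$, draw $\mathsf t$ from the density $w(y,\cdot)/N(y)$, and put $y'=\phi_{\mathsf t}y$. The definition of $w$ implies
$$
w(\phi_ty,t')=w(y,t+t')/w(y,t),\qquad N(\phi_ty)=N(y)/w(y,t).
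$$
Hence $F(y,t)=f(y)w(y,t)/N(y)$ satisfies $F(\phi_ty,-t)=f(\phi_ty)/N(y)$. With this choice, (12) says $\mathrm Ef(y')=\mathrm Ef(y)$. So $y'$ has the same law as $y$.

The same two identities show that $\Pi_{\tau_0}(y')=\int_{t_-}^{\mathsf t}w(y,t)\,dt/N(y)$. Given $y$, this is a continuous distribution function evaluated at a draw from it, and so it is uniform. Therefore $\Pi_{\tau_0}(y)$ is uniform.

Finally, the integral of $w_\tau$ over $t<0$ is nonincreasing in $\tau$, and the integral over $t>0$ is nondecreasing. Both are finite at $\tau_0$. So they never diverge together, $\Pi_\tau$ is nonincreasing, and the confidence set is an interval.

*Part (b).* Keep $Q=I$, but rescale $u$ so that $\sigma=1$. Put $Z=T-\tau_0$. By Theorem 1, $Z$ is tight, $\mathrm E|\Gamma-1|\to0$ and $|u|\ge c>0$.

Fix $A>0$. Let $t^*$ be the supremum of those $t\in[0,\min(A,t_+))$ for which $\int_0^t|\Gamma(\phi_{t'}y)-1|\,dt'\le1$. The derivative of $T$ along the flow is $\Gamma$. So on $\{|Z|\le A\}$ we have $w(y,t)\ge e^{-A(2A+1)}$ for $0\le t<t^*$. By (11), for $f\ge0$,
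$$
\mathrm E\Big[1_{|Z|\le A}\int_0^{t^*}f(\phi_ty)\,dt\Big]\le Ae^{A(2A+1)}\,\mathrm Ef .\tag{13}
$$

First take $f=|V|+|V\log\det W|$, which is at most $Cp\kappa^4$ and so integrable. Almost surely on $\{|Z|\le A\}$, the curve has finite length before $t^*$ and $\det W$ stays away from zero along it. By completeness it converges to a point of $\Omega$, so $t^*<t_+$.

Next take $f=|\Gamma-1|$. The integral in (13) then tends to zero in probability on $\{|Z|\le A\}$, and hence $\mathrm P(|Z|\le A,\ t^*<A)\to0$. Negative times are treated in the same way. As $A$ is arbitrary, for each fixed $z$,
$$
\log w_{\tau_0+z}(y,t)=(z-Z)t-t^2/2+o_P(1),\tag{14}
$$
uniformly for $t$ in bounded sets.

It remains to control large $|t|$. The variable $\lambda(y)=\sum_i(X_iu)^\top s_i(y_i)/|u|^2$ is a sum of independent bounded terms whose squared ranges sum to $O(1)$. We have $\mathsf t=\lambda(y')-\lambda(y)$, with $y'$ distributed as $y$. Hoeffding's lemma and the Cauchy–Schwarz inequality show that $\mathrm Ee^{k|\mathsf t|}$ is bounded in $n$ for each $k$. Therefore
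$$
\mathrm E\Big[N(y)^{-1}\int_{I(y)\setminus[-A,A]}w_{\tau_0+z}(y,t)\,dt\Big]=\mathrm E\big(e^{z\mathsf t}1_{|\mathsf t|>A}\big)\le C_ze^{-A}.
$$
For $z=0$, this bound and (14) show that $N=O_P(1)$. The tail integrals are thus negligible in probability as $A\to\infty$, uniformly in $n$.

It now follows from (14) that $\Pi_{\tau_0+z}-\Phi(Z-z)\to0$ in probability for each $z$. Both functions are monotone in $z$ and $Z$ is tight. So the endpoints of the interval are $\tau_0+Z\pm\Phi^{-1}(1-\alpha_0/2)+o_P(1)$. ∎

## References

[1] J. Xu, J. L. Scealy, A. T. A. Wood, T. Zou, Generalized score matching, arXiv:2303.08987.

[2] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, J. Mach. Learn. Res. 6 (2005).

[3] K. V. Mardia, J. T. Kent, A. K. Laha, Score matching estimators for directional distributions, arXiv:1604.08470.

[4] P. G. M. Forbes, S. Lauritzen, Linear estimating equations for exponential families with application to Gaussian linear concentration models, Linear Algebra Appl. 473 (2015).

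[5] M. Yu, V. Gupta, M. Kolar, Simultaneous inference for pairwise graphical models with generalized score matching, J. Mach. Learn. Res. 21 (2020).

[6] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Y. Lokhov, Finite sample bounds for learning with score matching, arXiv:2605.14168.

[7] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, Ann. Statist. 16 (1988).

[8] L. Lin, F. Su, W. Mou, P. Ding, M. J. Wainwright, When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

[9] W. Chang, A. K. Kuchibhotla, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

[10] S. Bonhomme, K. Jochmans, M. Weidner, A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

[11] M. D. Cattaneo, M. Jansson, W. K. Newey, Inference in linear regression models with many covariates and heteroscedasticity, J. Amer. Statist. Assoc. 113 (2018).

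[12] P. Sur, E. J. Candès, A modern maximum-likelihood theory for high-dimensional logistic regression, Proc. Natl. Acad. Sci. USA 116 (2019).

[13] P. C. Bellec, C.-H. Zhang, De-biasing convex regularized estimators and interval estimation in linear models, arXiv:1912.11943.

[14] E. B. Andersen, Asymptotic properties of conditional maximum-likelihood estimators, J. Roy. Statist. Soc. B 32 (1970).

[15] D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.

[16] H. H. Rugh, Dynamical approach to temperature, Phys. Rev. Lett. 78 (1997).

[17] G. Ciccotti, T. Lelièvre, E. Vanden-Eijnden, Projection of diffusions on submanifolds: application to mean force computation, Comm. Pure Appl. Math. 61 (2008).

[18] H. M. Hudson, A natural identity for exponential families with applications in multiparameter estimation, Ann. Statist. 6 (1978).

[19] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields 143 (2009).

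[20] I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.

[21] F. Comets, M. Janžura, A central limit theorem for conditionally centred random fields with an application to Markov fields, J. Appl. Probab. 35 (1998).

[22] N. Deb, Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields, arXiv:2510.04972.

[23] J. D. Lee, D. L. Sun, Y. Sun, J. E. Taylor, Exact post-selection inference, with application to the lasso, Ann. Statist. 44 (2016).

[24] G. M. Rotskoff, E. Vanden-Eijnden, Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling, Phys. Rev. Lett. 122 (2019).

[25] J. Besag, P. Clifford, Generalized Monte Carlo significance tests, Biometrika 76 (1989).

[26] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

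[27] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[28] N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

[29] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).
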